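\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\load}{load}

\title{Private Multi-party Computation on Correlated Bits:\\
Rounds of Interaction and the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $k$ parties holds one bit, and the bits are drawn from a known joint
distribution. The parties broadcast messages. The transcript must be
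$\eps$-differentially private, and it must never change the odds on any single
bit by more than a factor $e^\eps$, where $\eps\le1$. For independent bits,
Kairouz, Oh and Viswanath proved that one round of randomized response is
optimal, and they left correlated bits open. We show that correlation can make
interaction essential. Let the bits sit on a complete $d$-ary tree with
correlation $\theta$ along each edge, and put $\alpha=\log_d(1/\theta)$. The most
information that $r$ rounds can release is $\eps^2\min\{k,\,rk^\alpha,\,k^{2\alpha}\}$,
up to constants, a factor $k^{O(\eps^2)}$, and a factor $\log\log k$ when
$d\theta^2=1$. For small $\eps$ this gives two phase transitions. Up to the
uniqueness threshold $d\theta=1$, one round releases information linear in $k$.
Between it and the Kesten--Stigum threshold $d\theta^2=1$, linear release is
possible but takes polynomially many rounds. Beyond that, no protocol achieves
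it, although a trusted curator does. More generally, for sources whose marginals
are bounded away from $0$ and $1$, a linear program determines the optimal release
for every number of rounds, and adaptive randomized response under a quadratic
budget is universal for bounded average accuracy. These two statements lose
logarithmic factors and a stability factor. The latter is $O(k^{O(\eps)})$ for
tree-structured sources with bounded couplings, and is constant for arbitrary
sources when $\eps\le k^{-2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In private multi-party computation, several parties exchange messages in order to
learn about their joint data while keeping each party's own data uncertain.
Kairouz, Oh and Viswanath \cite{KOV14} solved the basic case, in which each party
holds one bit, the bits are independent, and the transcript is differentially
private. Every party should publish one noisy copy of its bit. This
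\emph{randomized response} is optimal for every function and every accuracy
measure, so interaction has no value.

Many sensitive attributes are not independent. Relatives share genes, and
neighbors share infections. What one party publishes is then evidence about the
others, and many individually harmless reports can together expose a party who
has said nothing. The paper \cite{KOV14} lists correlated sources as an open
direction and suggests that the parties will have to coordinate. We ask how much
coordination can achieve, and how many rounds it takes.

Differential privacy alone does not express this difficulty. Its definition does
not mention the prior, and the theorem of \cite{KOV14} absorbs any prior into the
accuracy measure. We therefore also require the guarantee that differential
privacy provides automatically for independent bits: no transcript changes the
odds on any party's bit by more than a factor $e^\eps$. This is
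\emph{inferential privacy} \cite{GK17}.

The standard test case is the family tree of Ghosh and Kleinberg \cite{GK17}, in
which every parent has $d$ children and each child's bit has correlation $\theta$
with its parent's. When $d\theta>1$ and the tree is deep, unanimous randomized
responses from the leaves reveal a constant amount about the root, however noisy
each response is. We show that this barrier can be passed, and we locate the true
one. For small fixed $\eps$:
\begin{quote}
\emph{interaction moves the limit of private disclosure from the uniqueness
threshold $d\theta=1$ to the Kesten--Stigum threshold $d\theta^2=1$.}
\end{quote}
If $d\theta^2<1$, every party can publish an ordinary randomized response with
probability $0.99$, at a noise level independent of the number $k$ of parties,
and privacy holds on every transcript. If also $d\theta>1$, any protocol that
releases a comparable amount of information needs polynomially many rounds. If
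$d\theta^2>1$, every protocol releases $o(k)$ information. The two impossibility
statements hold for $\eps$ below a constant depending on $d$ and $\theta$.
Theorem~\ref{thm:tree} gives the whole tradeoff between rounds and information.

The mechanism behind this is general. Since the speaker holds a single bit, its
message moves the posterior mean of every other bit in proportion to their
current covariance. It cannot direct the information. Within one round nobody can
react, so all these movements may have the same sign, and their absolute values
must fit within the privacy budget. Across rounds they form a martingale, and it
is their squares that must fit. The two constraints give a packing linear program
whose coefficients are $R_{ij}^2+R_{ij}/r$, where $R_{ij}$ is the absolute
covariance of bits $i$ and $j$ and $r$ is the number of rounds.
Theorem~\ref{thm:general} shows that this program determines the optimum. It also
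shows that adaptively scheduled randomized response takes over the universal role
that one-round randomized response has in \cite{KOV14}. Both statements lose
logarithmic factors, constants depending on the marginals, and a factor measuring
how much a private transcript can alter the covariances. We bound the last factor
for tree-structured sources with bounded couplings, for noisy observations of a
common state when $\eps$ is small compared with their correlation to the state,
and for all sources when $\eps\le k^{-2}$.

A sharp threshold requires removing the logarithms. Among $k$ parties, some will
come close to exhausting their budgets. Nearly every speaker has some influence
on them, so a single budget per party can end up silencing everybody. We instead
divide each budget into \emph{accounts}, one for each scale of influence. An
exhausted account silences only its own members. Accounts at weak scales have many
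members, but the probability of exhausting them decays doubly exponentially with
the scale.

\bigskip\noindent
{\bf Related Work.}
Inferential privacy is an instance of the Pufferfish framework \cite{KM14}.
Mechanisms for a trusted holder of correlated data appear in
\cite{YSN15,SWC17,RRG20}, and optimal inferentially private signals for a single
sender are studied in \cite{WZLFW24}. The closest work besides \cite{KOV14} is
\cite{GK17}. It computes the worst inferential leakage of a differentially private
mechanism under positively affiliated priors, relates this leakage to the
magnetization transition of the Ising model on a tree, and bounds it under a
Dobrushin-type condition on sums of influences. We optimize over protocols
instead. Theorem~\ref{thm:free} needs only the sums of $p$-th powers of
covariances to be bounded, for some $p<2$.

Interaction is known to help in local differential privacy when each party holds
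a large record \cite{KLNRS11,JMNR19,JMR20}. Our parties hold one bit each, and the
need for rounds comes from correlation. The Kesten--Stigum bound \cite{KS66} is
the reconstruction threshold of the Ising model on a tree \cite{BRZ95,EKPS00}, and
it governs reconstruction from very noisy leaves \cite{JM04}. Those results
concern a fixed observation channel. Here the parties choose their channels
adaptively, and the protocols must protect every vertex on every transcript.

Several of our tools are borrowed. Posteriors are treated as martingales as in
\cite{AH86}, and the covariance form of the update is familiar from localization
schemes \cite{CE22}. Replacing a message by a walk of symmetric signals is an idea
from information complexity \cite{BGPW13}. Halting before a budget is exceeded is
the idea of a privacy filter \cite{RRUV16}. Freezing the variables of an endangered
constraint goes back to Beck \cite{Beck91}, and random walks with a separate
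allowance for each constraint are used in discrepancy theory \cite{LM15}.

\section{Problem formulation}
\label{sec:problem}

There are $k\ge2$ parties, and party $i$ holds $x_i\in\{-1,+1\}$. The vector $x$ is
drawn from a publicly known \emph{source} $\mu$ with full support. For a
distribution $\nu$ on $\{-1,+1\}^k$, write $m_j(\nu)=\E_\nu x_j$ and
$\ell_j(\nu)=\artanh m_j(\nu)$, which is half the log-odds of $x_j$. Logarithms
are natural unless a base is shown. Throughout,
\[
 0<\eps\le1,\qquad \rho=\tanh(\eps/2)\in[\eps/3,\,1/2],\qquad
 a=\min_j\,(1-|m_j(\mu)|).
\]

In each round of a protocol, all parties simultaneously broadcast a symbol from a
finite alphabet. Party $i$ draws its symbol from a channel $W(\cdot\,|x_i)$
determined by the earlier rounds. This covers parties who keep private coins
between rounds: given $x$ and the earlier messages, the parties' coins are
independent, and the law of party $i$'s coins depends on $x$ only through $x_i$. A
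silent party sends a constant symbol. Public coins may be tossed between rounds
and are part of the transcript $\tau$.

\begin{definition}
A protocol is \emph{$\eps$-private for $\mu$} if, for every transcript $\tau$,
\begin{align}
 \prob(\tau\,|\,x)&\le e^\eps\,\prob(\tau\,|\,x')
 &&\text{for all $x,x'$ differing in one bit,}\label{eq:dp}\\
 \prob(\tau\,|\,x_j=b)&\le e^\eps\,\prob(\tau\,|\,x_j=-b)
 &&\text{for all $j\in[k]$ and $b=\pm1$.}\label{eq:ip}
\end{align}
\end{definition}

Condition \eqref{eq:dp} is differential privacy \cite{DMNS06}, and \eqref{eq:ip} is
inferential privacy. For independent bits the first implies the second, and the
model is that of \cite{KOV14}.

\bigskip\noindent
{\bf Admissible posteriors.}
List the messages of each round in order of party index. The likelihood of any
prefix of the transcript is a product of one factor per party, which is the
rank-one property used in \cite{KOV14}. Under \eqref{eq:dp} these factors are
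positive, so the posterior has the form $\nu(x)\propto\mu(x)\exp(\sum_ih_ix_i)$.
Call such a $\nu$ \emph{admissible} if
\begin{equation}\label{eq:adm}
 |h_j|\le\eps/2\quad\text{and}\quad|\ell_j(\nu)-\ell_j(\mu)|\le\eps/2
 \qquad\text{for all }j.
\end{equation}
By Bayes' rule these two conditions restate \eqref{eq:dp} and \eqref{eq:ip}. The
privacy inequalities can be summed over all completions of a prefix. Hence a
protocol is private if and only if every prefix of positive probability has an
admissible posterior.

Since $\tanh$ is $1$-Lipschitz and $\Var_\nu x_j=\cosh^{-2}\ell_j(\nu)$, every
admissible $\nu$ satisfies
\begin{equation}\label{eq:band}
 |m_j(\nu)-m_j(\mu)|\le\eps/2,\qquad
 \Var_\nu x_j\ge e^{-\eps}\Var_\mu x_j\ge a/3.
\end{equation}
In the other direction, the second condition in \eqref{eq:adm} holds whenever
\begin{equation}\label{eq:safe}
 |m_j(\nu)-m_j(\mu)|\le a\rho,
\end{equation}
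because both ratios $(1\pm m_j(\nu))/(1\pm m_j(\mu))$ then lie in $[1-\rho,1+\rho]$.

Let $R_{ij}=|\Cov_\mu(x_i,x_j)|$. Let $R^-_{ij}$ and $R^+_{ij}$ be the infimum and
the supremum of $|\Cov_\nu(x_i,x_j)|$ over admissible $\nu$, so that
$R^-_{ij}\le R_{ij}\le R^+_{ij}\le1$. For $K\ge1$, the source is \emph{$K$-stable}
at level $\eps$ if $R^+_{ij}\le K(R^-_{ij}+1/k)$ for all $i,j$.

\bigskip\noindent
{\bf Randomized response.}
A randomized response \cite{War65} of \emph{bias} $\eta$ equals $x_i$ with
probability $(1+\eta)/2$ and equals $-x_i$ otherwise. An \emph{adaptive randomized
response} is a finite sequence of such messages in which the speaker $i_t$ and the
bias $\eta_t$ are chosen from the public history. It has \emph{budget} $T$ if
$\sum_t\eta_t^2R_{i_tj}^2\le T$ for every $j$ on every run.

\bigskip\noindent
{\bf Utility.}
We use two criteria. The first is the information released. Let $\cI_r(\mu,\eps)$
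be the supremum of the mutual information $I(x;\tau)$ over $\eps$-private
protocols with $r$ rounds, where $r=\infty$ allows any finite number. We compare
it with a linear program. For a nonnegative matrix $B$, with $1/\infty=0$, put
\begin{equation}\label{eq:lp}
 \load_r(B,w)=\max_j\sum_i\Big(B_{ij}^2+\frac{B_{ij}}r\Big)w_i,\qquad
 \Lambda_r(B)=\max\Big\{\sum_iw_i:\ w\ge0,\ \load_r(B,w)\le1\Big\}.
\end{equation}
The second criterion is simulation. A protocol \emph{$\beta$-simulates} a protocol
with transcript $\tau$ if some function $\tau'$ of its own transcript makes
$(x,\tau')$ and $(x,\tau)$ differ by at most $\beta$ in total variation. It then
loses at most $\beta$ in average accuracy under $\mu$. This holds for every
function and every $[0,1]$-valued accuracy measure, at all parties and at an
outside observer at once.

\section{Main Result}
\label{sec:main}

The \emph{family tree} with parameters $d\ge2$, $L\ge1$ and $\theta\in(0,1)$ has a
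party at every vertex of the complete $d$-ary tree of depth $L$, so
$d^L\le k\le2d^L$. The root's bit is uniform. Each child independently agrees with
its parent with probability $(1+\theta)/2$.

\begin{theorem}\label{thm:tree}
Let $\mu$ be the family tree, let $N=\theta^{-L}$, and let
$\Gamma=\exp\big(\eps^2L/(4(1-\theta)^2)\big)$. There is $c=c(d,\theta)>0$ such
that, if $d\theta^2\ne1$, then for all $L$, all $\eps\le1$ and all $1\le r\le\infty$,
\[
 c\,\eps^2\min\{k,\ rN,\ N^2\}\ \le\ \cI_r(\mu,\eps)\ \le\
 3\,\eps^2\min\{k,\ r\,\Gamma N,\ \Gamma^2N^2\}.
\]
If $d\theta^2=1$, the same holds with $c$ replaced by $c/\log(L+2)$. In the
protocol attaining the lower bound, each party sends at most one randomized
response.
\end{theorem}

Here $N=\Theta(k^\alpha)$ with $\alpha=\log_d(1/\theta)$, and $\Gamma=k^{O(\eps^2)}$.
For $\eps=O(1/\sqrt{\log k})$ and $d\theta^2\neq1$, the bounds match up to a
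constant. For a small fixed $\eps$ they give three regimes.
\begin{itemize}
\item If $d\theta\le1$, one round releases $\Theta(\eps^2k)$, as it does for
independent bits.
\item If $d\theta>1>d\theta^2$, then $O(k^{1-\alpha})$ rounds release
$\Theta(\eps^2k)$, and $\Omega(k^{1-\alpha-O(\eps^2)})$ rounds are necessary.
\item If $d\theta^2>1$, every protocol releases $O(k^{2\alpha+O(\eps^2)})=o(k)$.
\end{itemize}
Section~\ref{sec:curator} shows that a trusted curator releases $\Omega(\eps^2k)$
in all three regimes. The next theorem treats general sources and general tasks.

\begin{theorem}\label{thm:general}
Let $\mu$ be $K$-stable at level $\eps\le1$, and let $0<\beta\le1/2$. The following
hold with constants $c,C>0$ depending only on $a$.
\begin{enumerate}[(a)]
\item For all $1\le r\le\infty$,
\[
 \frac{c\,\eps^2}{K^2\log^2k}\,\Lambda_r(R)\ \le\ \cI_r(\mu,\eps)\ \le\
 CK^2\eps^2\,\Lambda_r(R).
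\]
\item Every $\eps$-private protocol is $\beta$-simulated by an adaptive randomized
response of budget $CK^2\eps^2\log(k/\beta)$.
\item Every adaptive randomized response of budget $c\,\eps^2/(K^2\log(k/\beta))$
is $\beta$-simulated by an $\eps$-private protocol.
\end{enumerate}
\end{theorem}

The theorem applies through the following lemma, proved in Appendix~\ref{app:stable}.
A \emph{tree source} is a distribution
$\mu(x)\propto\exp(\sum_{vw}J_{vw}x_vx_w+\sum_vg_vx_v)$, where $vw$ ranges over the
edges of an arbitrary tree.

\begin{lemma}\label{lem:stable}
\begin{enumerate}[(i)]
\item A tree source with all $|\tanh J_{vw}|\le\vartheta<1$ is $K$-stable with
$K=e^2k^{2\eps/(1-\vartheta)^2}$.
\item Let the bits be conditionally independent copies of a hidden uniform bit,
each agreeing with it with probability $(1+\theta)/2$. This source is $3$-stable
if $\eps\le\theta/2$.
\item Every source is $12$-stable if $\eps\le k^{-2}$.
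\end{enumerate}
\end{lemma}

Finally, a condition slightly stronger than square summability removes all
dependence on $k$, with no stability assumption.

\begin{theorem}\label{thm:free}
Let $0<p<2$ and $\gamma>0$, and suppose $\sum_i(R^+_{ij})^p\le B$ for every $j$.
There is an $\eps$-private protocol in which the parties take one turn each, and
each party either sends a randomized response of bias $c\,\eps$ or stays silent.
For $x\sim\mu$, each party is silent with probability at most $\gamma$. The
constant $c>0$ depends only on $a,p,B,\gamma$.
\end{theorem}

We first analyze a single message. From that analysis we derive the limits on all
protocols, and then the protocol used in the three theorems.

\subsection{Limits on all protocols}
\label{sec:converse}

Any channel with a binary input can be written as $W(y|b)=q(y)(1+b\,\xi(y))$. Here
$q$ is the average of its two rows, $|\xi|\le1$, and $\sum_yq(y)\xi(y)=0$. We
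discard symbols with $q(y)=0$. The \emph{strength} of the channel is
$s=\sum_yq(y)\xi(y)^2$. A randomized response of bias $\eta$ has $\xi=\pm\eta$ and
$s=\eta^2$.

\begin{lemma}\label{lem:message}
Let the current posterior be $\nu$, with means $m_j$ and $|m_i|<1$. Let party $i$
send $y$ through $W$.
\begin{enumerate}[(i)]
\item The symbol $y$ has probability $q(y)(1+m_i\xi(y))$, and it changes $m_j$ by
\begin{equation}\label{eq:update}
 \Delta m_j=\Cov_\nu(x_i,x_j)\,\frac{\xi(y)}{1+m_i\xi(y)}.
\end{equation}
In particular, $\E\,\Delta m_j=0$ and $\E(\Delta m_j)^2\ge\Cov_\nu(x_i,x_j)^2\,s/2$.
\item In an $\eps$-private protocol, $|\xi(y)|\le\tanh\eps\le\eps$ for every $y$.
\item $I_\nu(x;y)\le s$. For a randomized response of bias $\eta$,
$I_\nu(x;y)\ge(\Var_\nu x_i)^2\eta^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The new posterior is $\nu(x)(1+\xi(y)x_i)/(1+\xi(y)m_i)$. This gives
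\eqref{eq:update}, and the variance bound follows from $1+m_i\xi\le2$. The message
adds $\artanh\xi(y)$ to $h_i$, and $h_i$ stays in an interval of length $\eps$.
This proves (ii).

For (iii), note that $I_\nu(x;y)=I_\nu(x_i;y)\le\E\,D(W(\cdot|x_i)\,\|\,q)$. Each
divergence is at most the corresponding $\chi^2$ divergence, which equals $s$.
Pinsker's inequality gives $I_\nu(x_i;y)\ge\E(\Delta m_i)^2/2$. For a randomized
response, \eqref{eq:update} gives
$\E(\Delta m_i)^2=(\Var_\nu x_i)^2\eta^2/(1-m_i^2\eta^2)$.
\end{proof}

\begin{lemma}\label{lem:converse}
In an $\eps$-private protocol with $r$ rounds, let $S_i$ be the expected total
strength of party $i$'s messages. Then $I(x;\tau)\le\sum_iS_i$, and for every $j$,
\begin{equation}\label{eq:two}
 \sum_i(R^-_{ij})^2S_i\le\frac{\eps^2}2,\qquad \sum_iR^-_{ij}S_i\le2r\eps^2.
\end{equation}
Consequently $\cI_r(\mu,\eps)\le3\eps^2\Lambda_r(R^-)$ for every source.
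\end{lemma}

\begin{proof}
The information bound follows from the chain rule and Lemma~\ref{lem:message}(iii).
The successive posterior means of $x_j$ form a martingale, which by
\eqref{eq:band} ends within $\eps/2$ of its starting point. Its increments are
orthogonal, so Lemma~\ref{lem:message}(i) gives the first inequality in
\eqref{eq:two}.

For the second inequality, fix the history before some round. This fixes all the
channels of the round. Let their strengths be $s_1,\dots,s_k$. Let $\xi_+\ge0$ and
$-\xi_-\le0$ be the extreme values of $\xi$ for party $i$. Averaging
$(\xi_+-\xi)(\xi+\xi_-)\ge0$ under $q$ gives
\[
 s_i\le\xi_+\xi_-\le\eps\min\{\xi_+,\xi_-\}.
\]
So, for either sign, party $i$ has a symbol whose $\xi$ has that sign (or is zero)
and satisfies $|\xi|\ge s_i/\eps$.

Now choose the symbols of the round one party at a time. For party $i$, take such
a symbol with the sign of the current covariance of $x_i$ and $x_j$. Every prefix
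built in this way has positive probability, so its posterior is admissible. By
\eqref{eq:update}, the symbol of party $i$ raises $m_j$ by at least
$R^-_{ij}s_i/(2\eps)$. By \eqref{eq:band}, the total rise is at most $\eps$. Hence
$\sum_iR^-_{ij}s_i\le2\eps^2$. Sum over the rounds and take expectations.

Together, the two inequalities show that $w_i=S_i/(3\eps^2)$ is feasible for
$\Lambda_r(R^-)$.
\end{proof}

\subsection{Randomized response with accounts}
\label{sec:accounts}

Fix a bias $\eta\le\rho$ and a set $A$ of potential speakers, divided into rounds
$A_1,\dots,A_r$. For each party $j$, fix disjoint subsets of $A$, called the
\emph{accounts of $j$}, which cover all $i\in A$ with $R^+_{ij}>0$. Each account
$G$ of $j$ has a \emph{limit} $z_G>0$. Its \emph{balance} $Z_G$ is the sum of the
changes $\Delta m_j$ caused so far by messages from members of $G$. Balances are
functions of the transcript, so everyone knows them. The protocol is as follows.
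\begin{quote}
At the start of round $t$, an account is \emph{closed} if $|Z_G|\ge z_G$. Each
party in $A_t$ that belongs to no closed account sends a randomized response of
bias $\eta$. All other parties are silent.
\end{quote}

\begin{lemma}\label{lem:accounts}
Suppose that for every $j$,
\begin{equation}\label{eq:limits}
 \sum_{\text{accounts $G$ of $j$}}
 \Big(z_G+2\eta\max_t\sum_{i\in G\cap A_t}R^+_{ij}\Big)\le a\rho.
\end{equation}
Then the protocol is $\eps$-private. An account $G$ of $j$ is ever closed with
probability at most
\begin{equation}\label{eq:close}
 2\exp\Big(-\frac{z_G^2}{8\eta^2\sum_{i\in G}(R^+_{ij})^2}\Big),
\end{equation}
and $I(x;\tau)$ is at least $a^2\eta^2/18$ times the expected number of speakers.
\end{lemma}

\begin{proof}
We show by induction on the messages that every posterior is admissible. Suppose
this holds up to the moment before some message. By \eqref{eq:update} and
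$\eta\le1/2$, every message so far, including this one, has changed $m_j$ by at
most $2\eta R^+_{ij}$, where $i$ is its sender. A balance changes only during a
round that began with $|Z_G|<z_G$. So after this message, $|Z_G|$ is at most the
term of $G$ in \eqref{eq:limits}. The balances of $j$ add up to $m_j-m_j(\mu)$, so
\eqref{eq:safe} holds. Each party speaks at most once, so
$|h_i|\le\artanh\rho=\eps/2$. The new posterior is therefore admissible.

The balance $Z_G$ is a martingale. It has one possible nonzero increment for each
$i\in G$, of size at most $2\eta R^+_{ij}$. The maximal Azuma--Hoeffding inequality
gives \eqref{eq:close}. The information bound follows from the chain rule,
Lemma~\ref{lem:message}(iii) and \eqref{eq:band}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}

Private messages could weaken the correlations in the tree and so make room for
later messages. The next lemma, proved in Appendix~\ref{app:tree}, limits this
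effect. It works because the parties along a path are protected too.

\begin{lemma}\label{lem:tree}
Let $\mu$ be a tree source with all $|\tanh J_{vw}|\le\vartheta<1$, and let
$\nu(x)\propto\mu(x)\prod_vf_v(x_v)$ with $f_v\ge0$. Let $i$ and $j$ be at distance
$D$. Suppose $|\ell_v(\nu)-\ell_v(\mu)|\le\zeta/2$ for every $v$ on the path between
them, including the endpoints. Then $|\Cov_\nu(x_i,x_j)|\le\vartheta^D$, and
$|\Cov_\nu(x_i,x_j)|$ is within a factor $\exp(\zeta+\zeta D/(1-\vartheta))$ of
$R_{ij}$. If all fields $g_v$ of $\mu$ vanish, then also
\[
 |\Cov_\nu(x_i,x_j)|\ge R_{ij}\exp\Big(-\frac{\zeta^2}4-\frac{\zeta^2D}{4(1-\vartheta)^2}\Big).
\]
\end{lemma}

The family tree is a tree source with zero fields, $\tanh J=\theta$, $a=1$ and
$R_{ij}=\theta^D$.

\subsubsection{The upper bound}

Lemma~\ref{lem:tree} with $\zeta=\eps$ gives $R^-_{ii}\ge3/4$ and
$R^-_{i,\mathrm{root}}\ge3/(4\Gamma N)$ for every $i$. Taking $j$ to be the root in
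\eqref{eq:two} gives
\[
 \sum_iS_i\le\tfrac89\,\eps^2\Gamma^2N^2\qquad\text{and}\qquad
 \sum_iS_i\le\tfrac83\,\eps^2r\,\Gamma N.
\]
Taking $j=i$ gives $S_i\le\frac89\eps^2$. Since $I(x;\tau)\le\sum_iS_i$, the upper
bound follows.

\subsubsection{The lower bound}

\noindent{\bf The schedule.}
Let $g'$ be the largest integer in $[0,L]$ with $d^{g'}\le N$. Let $g$ be the
largest integer in $[0,L]$ with $d^g\le\min\{N^2,rd^{g'}\}$. Then $g\ge g'$, and
\begin{equation}\label{eq:size}
 d^g\ge\min\{k,rN,N^2\}/(2d^2).
\end{equation}
Identify the leaves with strings in $[d]^L$. Let $A$ consist of the $d^g$ leaves
whose digits after position $g$ all equal $1$. Assign these leaves to rounds
according to their digits in positions $g'+1,\dots,g$. This uses $d^{g-g'}\le r$
rounds. The subtree of a vertex at depth $u$ contains at most $d^{(g-u)_+}$ members
of $A$, and at most $d^{(g'-u)_+}$ members of any one round.

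\medskip\noindent{\bf The accounts.}
For a vertex $j$ and its ancestor at depth $u$ (possibly $j$ itself), let $G_{j,u}$
consist of the members of $A$ whose deepest common ancestor with $j$ is that
vertex. Write the depth of $j$ as $u+n$. By Lemma~\ref{lem:tree}, every
$i\in G_{j,u}$ has $R^+_{ij}\le\theta^{n+L-u}$. Put
\[
 o_u=\theta^{L-u}d^{(g'-u)_+},\qquad v_u=\theta^{2(L-u)}d^{(g-u)_+}.
\]
Both are log-convex in $u$, and both are at most $1$ at $u=0$ and at $u=L$. So both
are at most $1$ for all $u$. Therefore
\[
 \max_t\sum_{i\in G_{j,u}\cap A_t}R^+_{ij}\le\theta^no_u\le\theta^n,\qquad
 \sum_{i\in G_{j,u}}(R^+_{ij})^2\le\theta^{2n}v_u.
\]
For a parameter $M\ge1$, set
\[
 z_{G_{j,u}}=\frac\rho2(1-\sqrt\theta)\,\theta^{n/2},\qquad
 \eta=\frac{\rho(1-\sqrt\theta)}{\sqrt{32M}}.
\]
The left side of \eqref{eq:limits} is at most $\rho/2+2\eta/(1-\theta)\le\rho$, so
the protocol is private. By \eqref{eq:close}, the account $G_{j,u}$ closes with
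probability at most $2\exp(-M\theta^{-n}/v_u)$.

\medskip\noindent{\bf Few parties are silenced.}
A leaf in $A$ belongs to at most $d^n$ accounts with given values of $u$ and $n$.
Since $XY\ge(X+Y)/2$ for $X,Y\ge1$, the leaf is silenced with probability at most
\begin{equation}\label{eq:silent}
 2\Big(\sum_{n\ge0}d^n\exp(-M\theta^{-n}/2)\Big)\Big(\sum_{u=0}^L\exp(-M/(2v_u))\Big).
\end{equation}
The first sum is finite and tends to $0$ as $M\to\infty$.

If $d\theta^2<1$, then $v_u\le(d\theta^2)^{L-u}$. If $d\theta^2>1$, then
$v_u\le(d\theta^2)^{-u}$ for $u\le g$, and $v_u=\theta^{2(L-u)}$ for $u>g$. In
either case $v_u\le\kappa^{\min\{u,L-u\}}$ for some $\kappa=\kappa(d,\theta)<1$. The
second sum is then bounded uniformly in $L$ and $M\ge1$, so a constant
$M=M(d,\theta)$ makes \eqref{eq:silent} at most $1/2$. If $d\theta^2=1$, the second
sum is at most $(L+1)e^{-M/2}$, and $M=O(\log(L+2))$ suffices.

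By Lemma~\ref{lem:accounts}, $I(x;\tau)\ge\eta^2d^g/36$. Together with
\eqref{eq:size} and $\rho\ge\eps/3$, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Stability lets us pass between $R^-$, $R$ and $R^+$. It gives
\[
 (R^+_{ij})^2+R^+_{ij}/r\le2K^2\big((R^-_{ij})^2+R^-_{ij}/r\big)+3K^2/k.
\]
By \eqref{eq:band}, $R^-_{ii}\ge a/3$, so $\max_iw_i\le9a^{-2}\load_r(R^-,w)$.
Hence, for all $w\ge0$ and all $r$,
\begin{equation}\label{eq:compare}
 \load_r(R^-,w)\le\load_r(R,w)\le\load_r(R^+,w)\le29K^2a^{-2}\load_r(R^-,w).
\end{equation}

\subsubsection{Proof of part (a)}

The upper bound follows from Lemma~\ref{lem:converse} and \eqref{eq:compare}. For
the lower bound, by \eqref{eq:compare} it suffices to show
$\cI_r\ge c\,\eps^2\Lambda_r(R^+)/\log^2k$.

Multiply an optimal solution for $\Lambda_r(R^+)$ by $a^2/9$. Call the result $w$,
and let $V=\sum_iw_i$ and $r'=\min\{r,k\}$. Then $w_i\le1$ for all $i$, and for all
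$j$,
\[
 \sum_i(R^+_{ij})^2w_i\le1,\qquad\sum_iR^+_{ij}w_i\le r'.
\]
Put $H=\log(12k^3)$. We claim that there are disjoint sets $A_1,\dots,A_{r'}$, with
union $A$, such that
\begin{equation}\label{eq:schedule}
 |A|\ge V/2,\qquad\sum_{i\in A}(R^+_{ij})^2\le H,\qquad
 \sum_{i\in A_t}R^+_{ij}\le H\qquad\text{for all }j,t.
\end{equation}
If $V<2$, a single party will do. Otherwise, include each $i$ independently with
probability $w_i$, and give it a uniformly random round. There are at most $2k^2$
sums in \eqref{eq:schedule}. Each is a sum $X$ of independent $[0,1]$-valued terms
with $\E X\le1$, so $\E e^X\le e^{e-1}<6$. The probability that some sum exceeds
$H$ is thus at most $12k^2e^{-H}=1/k$. That event contributes at most $1$ to
$\E|A|=V$. So some outcome outside it has $|A|\ge V-1\ge V/2$, which proves the
claim.

Give each party the single account $A$, with limit $a\rho/2$, and take
$\eta=a\rho/(8H)$. Then \eqref{eq:limits} holds, and each account closes with
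probability at most $2e^{-2H}\le1/(2k)$. Lemma~\ref{lem:accounts} gives
$I(x;\tau)\ge a^2\eta^2V/72$, as required.

\subsubsection{Proof of part (b)}

We first replace each message, exactly, by randomized responses from its sender.
Consider a channel $(q,\xi)$. A finitely supported law with mean zero is a mixture
of mean-zero laws on at most two points. So $q$ is a mixture of laws $q'$, each
supported on one symbol with $\xi=0$ or on two symbols with $\xi(y_-)<0<\xi(y_+)$,
and each satisfying $\sum q'\xi=0$. Choose $q'$ by a public coin. It remains to
implement the channel $(q',\xi)$ in the two-symbol case.

Start a walk at $0$ in the interval $[\artanh\xi(y_-),\artanh\xi(y_+)]$. At each
step, choose $\eta$ so that $\artanh\eta$ is the distance to the nearer endpoint.
The sender gives a randomized response $y'=\pm1$ of bias $\eta$, and the walk moves
by $y'\artanh\eta$. When the walk reaches an endpoint, output the corresponding
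symbol. The interval has length at most $2\eps$, so $\eta\le\tanh\eps$. Each step
ends the walk with probability at least $(1-\tanh\eps)/2$, so it ends almost surely.

Every path that ends at the endpoint for $y$ has likelihood proportional to
$1+\xi(y)x_i$. The resulting channel therefore has the prescribed $\xi$. Its
weights are $q'$, since $\sum q'=1$ and $\sum q'\xi=0$ determine them. The posterior
at an endpoint is the posterior of the original protocol. At an interior point,
$h_i$ lies between its two endpoint values, and the posterior is a mixture of the
two endpoint posteriors. So all posteriors of the new process are admissible.

Now let $Q_j$ be the running sum of $\eta_t^2(R^-_{i_tj})^2$. Each term is at most
$\eps^2$. The martingale $m_j$ stays in an interval of length $\eps$. By
Lemma~\ref{lem:message}(i), after any history the expected future increase of $Q_j$
is at most $\eps^2/2$. When $Q_j$ first exceeds $2n\eps^2$, it is at most
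$(2n+1)\eps^2$. By Markov's inequality, it then goes on to exceed $2(n+1)\eps^2$
with probability at most $1/2$. Hence $Q_j$ ever exceeds $2n\eps^2$ with
probability at most $2^{-n}$.

Take $n=\lceil\log_2(2k/\beta)\rceil$, and stop before any step that would take
some $Q_j$ above $2n\eps^2$. This happens with probability at most $\beta/2$. Also
stop after a fixed number of steps, large enough that this happens with probability
at most $\beta/2$. By \eqref{eq:compare} with $r=\infty$, the resulting adaptive
randomized response has budget $58K^2a^{-2}n\eps^2$.

\subsubsection{Proof of part (c)}

Run the given adaptive randomized response, but halt before any step that has an
outcome with an inadmissible posterior. This protocol is $\eps$-private by
construction. We bound the probability of halting.

Let $T$ be the given budget, and let $T'=29K^2a^{-2}T$. By \eqref{eq:compare} and
\eqref{eq:band}, every run satisfies
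\[
 \sum_t\eta_t^2(R^+_{i_tj})^2\le T',\qquad\sum_{t:\,i_t=j}\eta_t^2\le9T'/a^2
 \qquad\text{for all }j.
\]
For small enough $c$, every $\eta_t$ is at most $\eps/8$. A step then changes $h_j$
by at most $2\eta_t\le\eps/4$, and changes $m_j$ by at most $2\sqrt{T'}\le a\rho/2$.
By \eqref{eq:safe}, halting requires $|m_j-m_j(\mu)|>a\rho/2$ or $|h_j|>\eps/4$ for
some $j$.

The increments of the martingale $m_j$ have predictable bounds whose squares sum
to at most $4T'$. An increment of $h_j$ has conditional mean
$m_j\eta_t\artanh\eta_t$, which is at most $2\eta_t^2$ in absolute value. So $h_j$
is a martingale plus a drift of total size at most $18T'/a^2\le\eps/8$. The
increments of this martingale are bounded by $4\eta_t$, and the squares of these
bounds sum to at most $144T'/a^2$. By the maximal Azuma--Hoeffding inequality with
predictable bounds, each of the $2k$ events above has probability at most
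$2\exp(-c'a^2\eps^2/T')$, for an absolute constant $c'>0$. For small enough $c$
this is at most $\beta/(2k)$. \qed

\subsection{Proof of Theorem \ref{thm:free}}

Use the protocol of Section~\ref{sec:accounts} with $A_t=\{t\}$ for $t\in[k]$. Put
$\sigma=(2-p)/4$. For $n\ge0$, give party $j$ the account and limit
\[
 G_{j,n}=\{i:\ 2^{-n-1}<R^+_{ij}\le2^{-n}\},\qquad
 z_{G_{j,n}}=\frac{a\rho}2(1-2^{-\sigma})2^{-\sigma n}.
\]
The left side of \eqref{eq:limits} is at most $a\rho/2+4\eta$, so the protocol is
private if $\eta\le a\rho/8$. Moreover
$\sum_{i\in G_{j,n}}(R^+_{ij})^2\le B\,2^{-4\sigma n}$. By \eqref{eq:close}, this
account closes with probability at most $2\exp(-M4^{\sigma n})$, where
\[
 M=\frac{a^2\rho^2(1-2^{-\sigma})^2}{32B\eta^2}.
\]
The matrix $R^+$ is symmetric, so a party belongs to at most $B\,2^{p(n+1)}$
accounts with index $n$. It is therefore silenced with probability at most
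\[
 2B\sum_{n\ge0}2^{p(n+1)}\exp(-M4^{\sigma n}).
\]
This does not depend on $k$ and tends to $0$ as $M\to\infty$. Since
$\rho\ge\eps/3$, it is at most $\gamma$ when $\eta=c\,\eps$ with $c$ small enough.
\qed

\subsection{Examples and consequences}
\label{sec:curator}

\noindent{\bf A trusted curator.}
On the family tree, choose one leaf below each vertex at depth $L-1$. A curator who
sees $x$ can publish a randomized response of bias $\rho$ to the product of each
chosen leaf's bit with its parent's bit. The pairs are disjoint, so \eqref{eq:dp}
holds. Flipping all bits preserves both the source and the products, so the output
is independent of each single bit and \eqref{eq:ip} holds. The products are
independent, each with variance $1-\theta^2$. By Lemma~\ref{lem:message}(iii), the
curator releases at least $d^{L-1}(1-\theta^2)^2\rho^2/2=\Omega(\eps^2k)$, for every
$\theta<1$. Both transitions in Theorem~\ref{thm:tree} are thus caused by the
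absence of a curator.

\medskip\noindent{\bf Noisy observations of a common state.}
The source in Lemma~\ref{lem:stable}(ii) is the example raised in \cite{KOV14}. It
has $R_{ii}=1$ and $R_{ij}=\theta^2$ for $i\ne j$, so by symmetry a constant vector
solves \eqref{eq:lp}. For $\eps\le\theta/2$, Theorem~\ref{thm:general} shows that
$\cI_r$ equals $\eps^2\min\{k,\ r\theta^{-2},\ \theta^{-4}\}$ up to a factor
$O(\log^2k)$. The upper bound has no logarithm. So for fixed $\theta$ and such
$\eps$, the total release stays bounded however many parties join.

\medskip\noindent{\bf Ferromagnets on arbitrary graphs.}
Let $\mu(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j)$ with all $J_{ij}\ge0$. Ding, Song and
Sun \cite{DSS23} proved that, under an arbitrary external field, the covariance of
$x_i$ and $x_j$ is at most $\E_\mu x_ix_j$. It is nonnegative by the FKG inequality.
Hence $R^+=R$ for every $\eps$, and Theorem~\ref{thm:free} applies whenever
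$\max_j\sum_i(\E_\mu x_ix_j)^p$ is bounded for some $p<2$. On the family tree with
$d\theta^2<1$, take $p<2$ with $d\theta^p<1$. This gives the protocol promised in the
introduction, in which every party speaks with probability $0.99$.

\medskip\noindent{\bf The largest gain from interaction.}
Let $w$ be optimal for $\Lambda_\infty=\Lambda_\infty(R)$. The Cauchy--Schwarz
inequality gives $\sum_iR_{ij}w_i\le\sqrt{\Lambda_\infty}$, and so
\[
 \Lambda_r(R)\ge\frac{\Lambda_\infty}{1+\sqrt{\Lambda_\infty}/r}.
\]
Also $\Lambda_\infty\le k/a^2$. Up to the factors in Theorem~\ref{thm:general}(a),
interaction therefore at most squares $\cI_1/\eps^2$, and $O(\sqrt k)$ rounds
achieve all of the gain. The family tree at $d\theta^2=1$ meets both bounds, up to
the factors in Theorem~\ref{thm:tree}.

\section{Discussion}
\label{sec:discussion}

We close with one extension and with the limits of what we have proved.

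\bigskip\noindent{\bf Approximate privacy.}
The lower bound on rounds uses transcripts of very small probability, and we claim
it only for pure privacy. The Kesten--Stigum barrier is more robust. It persists
if differential privacy is dropped and inferential privacy is relaxed. The proof is
in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:approx}
On the family tree, suppose a protocol satisfies
$\prob(\tau\in E\,|\,x_j=b)\le e^\eps\prob(\tau\in E\,|\,x_j=-b)+\delta$ for all
$j$, $b$ and events $E$, where $\eps\le1$. Then
$I(x;\tau)\le15\,\Gamma^8N^2+4k(L+1)\delta/\eps$. This is $o(k)$ if $d\theta^2>1$,
$\eps$ is a small enough constant, and $\delta=o(1/\log k)$.
\end{proposition}

\medskip\noindent{\bf Side information and unknown sources.}
Our protocols protect a bit against an observer who knows none of the other bits,
and against one who knows all of them. We do not prove the guarantee for every
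intermediate set of known bits, which is required in \cite{YSN15}. The protocols
also use $\mu$ to compute the balances. If $\mu$ is wrong they remain differentially
private, but \eqref{eq:ip} may fail for the true source.

\bigskip\noindent{\bf Graphs with cycles.}
Lemmas~\ref{lem:converse} and~\ref{lem:accounts} hold for every source, but the
bounds they give match only when $R^-$ and $R^+$ are comparable. For a general
ferromagnet at constant $\eps$ we have the protocols and no matching converse. A
converse would follow from a lower bound on covariances under external fields that
leave all magnetizations small.

\bigskip\noindent{\bf The threshold at fixed $\eps$.}
Theorem~\ref{thm:tree} shows that linear release is possible when $d\theta^2<1$, and
impossible when $d\theta^2>\exp(\eps^2/(2(1-\theta)^2))$. Between these values,
the parties might spend part of their budgets on weakening the correlations. We do
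not know the exact boundary inside this window.

\begin{thebibliography}{99}

\bibitem{AH86}
R.~J. Aumann and S.~Hart.
\newblock Bi-convexity and bi-martingales.
\newblock {\em Israel Journal of Mathematics}, 54, 1986.

\bibitem{Beck91}
J.~Beck.
\newblock An algorithmic approach to the Lov\'asz local lemma. I.
\newblock {\em Random Structures \& Algorithms}, 2, 1991.

\bibitem{BRZ95}
P.~M. Bleher, J.~Ruiz, and V.~A. Zagrebnov.
\newblock On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice.
\newblock {\em Journal of Statistical Physics}, 79, 1995.

\bibitem{BGPW13}
M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein.
\newblock From information to exact communication.
\newblock In {\em STOC}, 2013.

\bibitem{CE22}
Y.~Chen and R.~Eldan.
\newblock Localization schemes: A framework for proving mixing bounds for Markov chains.
\newblock In {\em FOCS}, 2022.

\bibitem{DSS23}
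J.~Ding, J.~Song, and R.~Sun.
\newblock A new correlation inequality for Ising models with external fields.
\newblock {\em Probability Theory and Related Fields}, 186, 2023.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In {\em TCC}, 2006.

\bibitem{EKPS00}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman.
\newblock Broadcasting on trees and the Ising model.
\newblock {\em Annals of Applied Probability}, 10, 2000.

\bibitem{GK17}
A.~Ghosh and R.~Kleinberg.
\newblock Inferential privacy guarantees for differentially private mechanisms.
\newblock In {\em ITCS}, 2017. arXiv:1603.01508.

\bibitem{JM04}
S.~Janson and E.~Mossel.
\newblock Robust reconstruction on trees is determined by the second eigenvalue.
\newblock {\em Annals of Probability}, 32, 2004.

\bibitem{JMNR19}
M.~Joseph, J.~Mao, S.~Neel, and A.~Roth.
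\newblock The role of interactivity in local differential privacy.
\newblock In {\em FOCS}, 2019. arXiv:1904.03564.

\bibitem{JMR20}
M.~Joseph, J.~Mao, and A.~Roth.
\newblock Exponential separations in local differential privacy.
\newblock In {\em SODA}, 2020. arXiv:1907.00813.

\bibitem{KOV14}
P.~Kairouz, S.~Oh, and P.~Viswanath.
\newblock Differentially private multi-party computation: Optimality of non-interactive randomized response.
\newblock arXiv:1407.1546, 2014.

\bibitem{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
\newblock What can we learn privately?
\newblock {\em SIAM Journal on Computing}, 40, 2011.

\bibitem{KS66}
H.~Kesten and B.~P. Stigum.
\newblock Additional limit theorems for indecomposable multidimensional Galton--Watson processes.
\newblock {\em Annals of Mathematical Statistics}, 37, 1966.

\bibitem{KM14}
D.~Kifer and A.~Machanavajjhala.
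\newblock Pufferfish: A framework for mathematical privacy definitions.
\newblock {\em ACM Transactions on Database Systems}, 39, 2014.

\bibitem{LM15}
S.~Lovett and R.~Meka.
\newblock Constructive discrepancy minimization by walking on the edges.
\newblock {\em SIAM Journal on Computing}, 44, 2015.

\bibitem{RRG20}
B.~Rassouli, F.~E. Rosas, and D.~G\"und\"uz.
\newblock Data disclosure under perfect sample privacy.
\newblock {\em IEEE Transactions on Information Forensics and Security}, 15, 2020.

\bibitem{RRUV16}
R.~Rogers, A.~Roth, J.~Ullman, and S.~Vadhan.
\newblock Privacy odometers and filters: Pay-as-you-go composition.
\newblock In {\em NeurIPS}, 2016.

\bibitem{SWC17}
S.~Song, Y.~Wang, and K.~Chaudhuri.
\newblock Pufferfish privacy mechanisms for correlated data.
\newblock In {\em SIGMOD}, 2017.

\bibitem{WZLFW24}
S.~Wang, S.~Zheng, Z.~Lin, G.~Fanti, and Z.~S. Wu.
\newblock Inferentially-private private information.
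\newblock arXiv:2410.17095, 2024.

\bibitem{War65}
S.~L. Warner.
\newblock Randomized response: A survey technique for eliminating evasive answer bias.
\newblock {\em Journal of the American Statistical Association}, 60, 1965.

\bibitem{YSN15}
B.~Yang, I.~Sato, and H.~Nakagawa.
\newblock Bayesian differential privacy on correlated data.
\newblock In {\em SIGMOD}, 2015.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:tree}}
\label{app:tree}

The distribution $\nu$ is Markov on the same tree, with the same couplings. Take an
edge $vw$ of the path, directed from $i$ to $j$, with coupling $J$. Both endpoint
bits are nondegenerate. So their joint law is proportional to
$\exp(Jx_vx_w+px_v+p'x_w)$ for some finite $p$ and $p'$. Summing out either bit gives
\begin{equation}\label{eq:cavity}
 \ell_v=p+\phi(p'),\qquad\ell_w=p'+\phi(p),\qquad\text{where }
 \phi(z)=\artanh(\tanh J\,\tanh z).
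\end{equation}
The function $\phi$ is $\vartheta$-Lipschitz. Let $\Delta$ be the larger of the
absolute changes in $p$ and $p'$ when $\mu$ is replaced by $\nu$. Then
\eqref{eq:cavity} gives $\Delta\le\zeta/2+\vartheta\Delta$, so
$\Delta\le\zeta/(2(1-\vartheta))$.

The conditional mean $\E[x_w\,|\,x_v]=\tanh(p'+Jx_v)$ is an affine function of
$x_v\in\{-1,+1\}$, with slope
\[
 \psi(p')=\frac{\sinh2J}{\cosh2J+\cosh2p'}.
\]
By the Markov property, $\Cov(x_i,x_j)$ equals $\Var x_i$ times the product of the
$D$ slopes along the path. The first claim follows from $|\psi|\le|\tanh J|$.

If some $J$ on the path is zero, both covariances vanish and the remaining claims
are trivial. Otherwise $\log|\psi|$ is $2$-Lipschitz, so each slope changes by a
factor of at most $e^{\zeta/(1-\vartheta)}$. The variance $\cosh^{-2}\ell_i$ changes
by a factor of at most $e^\zeta$. This proves the second claim.

With zero fields, $p'=0$ and $\ell_i=0$ under $\mu$. We have
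$\cosh2J+\cosh2p'\le(\cosh2J+1)\cosh^2p'$ and $\cosh^2z\le e^{z^2}$. Hence
\begin{equation}\label{eq:slope}
 |\psi(p')|\ge|\tanh J|\,e^{-p'^2},
\end{equation}
and $\Var_\nu x_i\ge e^{-\zeta^2/4}$. Multiplying along the path, with
$|p'|\le\zeta/(2(1-\vartheta))$, proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:stable}}
\label{app:stable}

(i) Apply Lemma~\ref{lem:tree} with $\zeta=\eps$. If $D\ge(\log k)/(1-\vartheta)$,
then $R^+_{ij}\le\vartheta^D\le1/k$. Otherwise
\[
 R^+_{ij}\le\exp\big(2\eps+2\eps D/(1-\vartheta)\big)R^-_{ij}
 \le e^2k^{2\eps/(1-\vartheta)^2}R^-_{ij}.
\]

(ii) Adjoin the hidden bit $x_0$ as the center of a star, and let $\nu$ be
admissible with fields $h$. On the edge from $0$ to $i$, equation \eqref{eq:cavity}
holds with $\tanh J=\theta$ and $p'=h_i$. So $|\phi(p)|=|\ell_i-h_i|\le\eps$, which
gives $|\tanh p|\le\eps/\theta\le1/2$. Since $|h_i|\le1/4$, we get
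$|\ell_0|\le\artanh(1/2)+1/4<0.8$, and thus $\Var_\nu x_0\ge1/2$. For $i\ne j$,
\[
 \Cov_\nu(x_i,x_j)=\Var_\nu(x_0)\,\psi(h_i)\,\psi(h_j),
\]
which lies in $[\theta^2/3,\theta^2]$ by \eqref{eq:slope}. The variances lie in
$[1/3,1]$ by \eqref{eq:band}.

(iii) An admissible $\nu$ has density between $e^{-k\eps}$ and $e^{k\eps}$ with
respect to $\mu$. So $\|\nu-\mu\|_1\le e^{k\eps}-1\le2/k$. Each covariance then
changes by at most $3\|\nu-\mu\|_1\le6/k$, and $R^+_{ij}\le R^-_{ij}+12/k$. \qed

\subsection{Proof of Proposition \ref{prop:approx}}
\label{app:approx}

The bits are uniform, so $\prob(\tau\,|\,x_j=\pm1)=\prob(\tau)(1\pm m_j)$, where $m_j$
is the final posterior mean. Applying the hypothesis to the events
$\{\pm m_j>\rho\}$ gives $(1+e^\eps)\,\E(\pm m_j-\rho)_+\le\delta$. Hence
$\E(|m_j|-\rho)_+\le\delta$. Along the transcript, $(|m_j|-\rho)_+$ is a
submartingale, and $\tanh\eps-\rho\ge\eps/5$. By Doob's inequality, $|m_j|$ ever
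exceeds $\tanh\eps$ with probability at most $5\delta/\eps$.

Let $T_i$ be the first time at which this happens at some vertex on the path from
the root to $i$. Then $\prob(T_i<\infty)\le5(L+1)\delta/\eps$. Call a message of party
$i$ \emph{early} if $T_i$ has not occurred before it is sent, and \emph{late}
otherwise.

A message of party $i$ depends on $x$ only through $x_i$. Given the history up to
$T_i$, the chain rule bounds the total conditional information in the late messages
of party $i$ by the entropy of $x_i$, which is at most $\log2$. So all late messages
together contribute at most $4k(L+1)\delta/\eps$ to $I(x;\tau)$.

Before an early message of party $i$, Lemma~\ref{lem:tree} applies with
$\zeta=2\eps$. It shows that the absolute covariance of $x_i$ with the root's bit is
at least $1/(e\,\Gamma^4N)$. The root's posterior mean is a martingale of variance at
most $1$. By Lemma~\ref{lem:message}(i), the early messages have expected total
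strength at most $2e^2\Gamma^8N^2\le15\,\Gamma^8N^2$. By
Lemma~\ref{lem:message}(iii), this also bounds their contribution to $I(x;\tau)$. \qed

\end{document}
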